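# Minimax Estimation and Structure Identification for Three-Dimensional Image-on-Scalar Regression From Planar Sections

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Li, Wang, and Wang (2020) use one planar section per subject to estimate and select coefficient images on that plane. This article determines how far one section per subject can reach into the surrounding volume. We assume smooth coefficient functions, known section positions, and bounded, well-conditioned covariates of which a fixed number are active. If the individual variation has mean-square modulus of continuity $\omega$, one error-free section per subject permits uniform root-$n$ estimation over the whole volume if and only if $\int_0^1\omega(t)^2t^{-2}\,dt<\infty$. We find the minimax rate for every $\omega$ and every number of sections. The lower bound covers all sequential choices of planes, and a linear estimator attains it with isotropic random planes on any bounded domain. With noisy pixels, the bounds still match if the domain has regular partitions and pixel locations can be randomized. Structure identification needs no continuity of the individual variation: with enough randomized pixels, one section achieves the signal threshold $\sqrt{\log p/n}$, which is optimal even for complete volumes. In contrast, one nonrandom section per subject cannot give the root-$n$ rate if the sections do not cross, even when the individual variation is infinitely smooth.

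**KEYWORDS:** Imaging data; Minimax lower bound; Radon transform; Stereology; Varying coefficient models

## 1. Introduction

Organs are three-dimensional, yet many imaging studies analyze a single planar section of each subject. The reason may be physical, as when a specimen is cut for histology, or it may be the cost of acquisition or computation. A regression fitted to a common section describes the covariate effects on that plane alone.

Let $\Omega$ be a Borel subset of the unit ball of $\mathbb R^3$ that contains an open ball $\mathbb B_0$. For subjects $i=1,\dots,n$, we study the spatially varying coefficient model
$$
Y_i(s)=Z_i(s)+\varepsilon_i(s),\qquad Z_i(s)=\sum_{k=1}^pX_{ik}f_k(s)+\eta_i(s),\qquad s\in\Omega, \tag{1}
$$
where $\eta_i$ is the individual variation and $\varepsilon_i$ is measurement error. Write $f_k=\alpha_k+\beta_k$ with $\alpha_k$ constant and $\int_\Omega\beta_k=0$. The active, varying and constant index sets are $\mathcal A=\{k:f_k\ne0\}$, $\mathcal A_v=\{k:\beta_k\ne0\}$ and $\mathcal A_c=\mathcal A\setminus\mathcal A_v$.

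Li, Wang, and Wang (2020), henceforth LWW, studied (1) on a planar domain. They obtained root-$n$ rates for densely sampled images, and consistent identification of $(\mathcal A_c,\mathcal A_v)$ for signals of fixed size when $\log p=o(n^{1/2})$. Their application retains one horizontal section of each brain scan, and their discussion proposes trivariate responses as the route to three dimensions. We ask whether trivariate responses are needed at all, if the plane may differ between subjects.

The closest rate theory concerns observations spread through the domain. For a mean function with $\nu$ derivatives on a three-dimensional domain and $N$ independently scattered points per subject, Cai and Yuan (2011) give the squared-error rate $n^{-1}+(nN)^{-2\nu/(2\nu+3)}$. See also Berger, Hermann, and Holzmann (2024) and Kassi and Patilea (2025). Patilea and Saidi (2026) observe whole profiles at sparse times. These are parallel sections in our language, and their rates are those of univariate nonparametric regression. In cryo-electron microscopy each random volume is seen on one central plane in the Fourier domain. For that problem, Katsevich, Katsevich, and Singer (2015) estimate the mean and covariance and prove consistency in a space of fixed dimension. To our knowledge, minimax rates over general planar designs have not been established.

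The difficulty is that a feature of width $h$ is met by only about $nh$ sections, each carrying its own individual variation. Increasing the pixel count does not average that variation away. We use contrasts within a section, which reduce its size from order one to $\omega(h)$. The cost at scale $h$ is then $\omega(h)^2/(nh)$, and summing over dyadic scales gives the integral in the abstract.

Removing scan-specific offsets through crossing scans is an established idea in astronomy (Keihänen et al. 2004) and multislice MRI (Kim et al. 2011). Isotropic random planes and their integral identities come from stereology (Baddeley and Jensen 2005). Our contribution is to determine the statistical limits of such designs. Under the assumptions of Section 2.2, which include bounded covariates and a fixed number of smooth active coefficients, we prove three results.

1. The minimax estimation rate is given by (4) below, for error-free sections of any such $\Omega$ and for noisy pixels on domains with regular partitions. For one error-free section and Matérn variation, the root-$n$ rate is attainable exactly when the Matérn smoothness exceeds $1/2$.
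2. With enough randomized pixels, one section identifies the three-dimensional model structure at the same order of signal as a complete volume. No continuity of $\eta_i$ is required, and for signals of fixed size $\log p$ may be a small multiple of $n$.
3. One nonrandom section per subject is polynomially worse than root-$n$ for estimation if the sections do not cross.

Section 2 treats estimation and Section 3 treats structure identification. Section 4 gives two examples, and Section 5 discusses limitations. All proofs are in the Supplementary Materials that follow.

## 2. The Sectioned Model and Its Estimation

Each subject is observed on $m$ planes, with $N$ locations on each plane. Locations outside $\Omega$ give no measurement, and all images are extended by zero there. The value $N=\infty$ means that $Z_i$ is recorded without error on each section.

A *design* may choose every plane and location using all the covariates, all earlier measurements and independent randomization. In this section $\mathcal A$ is known. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $|Q|$ for the volume of a set $Q\subset\Omega$.

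### 2.1. The Estimation Method

#### 2.1.1. Sections and Partitions

In the *isotropic design*, the planes are independent copies of $S=\{s:\theta^\top s=t\}$, where $\theta$ is uniform on the unit sphere and $t$ is independently uniform on $[-1,1]$. The unit disc in $S$ centered at $t\theta$ is divided into $N$ pixels of equal area. One location $s_l$ is drawn uniformly and independently from each pixel. For a weight function $w$ on $S\cap\Omega$, put
$$
\mathcal Q(w)=\frac{\pi}{N}\sum_{l=1}^Nw(s_l)Y_i(s_l),
$$
with $\mathcal Q(w)=\int_SwZ_i$ when $N=\infty$. Integrals over planes are with respect to area.

Let $\triangle_0=\{\Omega\},\triangle_1,\dots$ be nested finite partitions of $\Omega$, up to null sets, into cells of positive volume. Define
$$
\kappa_J=\max\{8^{-j}/|Q|:Q\in\triangle_j,\ j\le J\}.
$$
We call the partitions *regular* if $\sup_J\kappa_J<\infty$.

Fix an integer $d\ge0$ and let $\nu=d+1$. Let $V_J$ be the space of piecewise polynomials of degree at most $d$ on $\triangle_J$, with orthogonal projection $P_J$. As in Alpert (1993), choose nested orthonormal bases $\Psi_J$ of $V_J$ as follows. Start with $\psi_0=|\Omega|^{-1/2}$, complete it to a basis of $V_0$, and attach the added functions to the cell $\Omega$. For each $j<J$ and $Q\in\triangle_j$, add a basis of the functions in $V_{j+1}\ominus V_j$ supported on $Q$, and attach these to $Q$. Thus every $\psi\ne\psi_0$ is supported on its cell and has integral zero.

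#### 2.1.2. Lifted Images and Estimators

Given a plane $S$, set $w_{\psi_0}=2\psi_0$. For $\psi$ attached to $Q$, set
$$
w_\psi(s)=\frac4{|Q|}\int_{S\cap Q}\{\psi(s)-\psi(s')\}\,|s-s'|\,ds',\qquad s\in S\cap Q, \tag{2}
$$
and $w_\psi=0$ elsewhere. This weight integrates to zero on every section, yet reproduces $\psi$ on average over sections.

The *lifted image* $\widetilde Y_i$ is the average of $\sum_{\psi\in\Psi_J}\mathcal Q(w_\psi)\psi$ over the $m$ sections of subject $i$. We regress the lifted images on the covariates:
$$
(\widehat f_k)_{k\in\mathcal A}=\widehat\Sigma_{\mathcal A}^{-1}\frac1n\sum_{i=1}^nX_{i\mathcal A}\widetilde Y_i,
\qquad
\widehat\Sigma_{\mathcal A}=\frac1n\sum_{i=1}^nX_{i\mathcal A}X_{i\mathcal A}^\top . \tag{3}
$$
The estimator is set to zero if $\lambda_{\min}(\widehat\Sigma_{\mathcal A})<1/(2L)$, with $L$ as below. It does not involve the covariance of $\eta_i$.

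### 2.2. Theoretical Properties

A *modulus* is a nondecreasing function $\omega:(0,1]\to(0,1]$ with $\omega(1)=1$ and $\omega(t)/t$ nonincreasing. In particular, $\omega(t)\ge t$. Fix constants $C_\triangle,L\ge1$ and an integer $q\ge1$.

**Assumption 1 (Partitions).** The partition $\triangle_j$ has at most $C_\triangle8^j$ cells, each of diameter at most $C_\triangle2^{-j}$.

**Assumption 2 (Model).** At most $q$ coefficients are nonzero. Each $f_k$ is Borel and bounded by $L$. On every cell of $\triangle_j$, $j\ge1$, it has oscillation at most $L2^{-j}$ and is uniformly within $L2^{-\nu j}$ of a polynomial of degree at most $d$.

**Assumption 3 (Covariates).** The vectors $X_i$ are iid with $|X_{ik}|\le L$, and the eigenvalues of $\Sigma=E(X_iX_i^\top)$ lie in $[1/L,L]$.

**Assumption 4 (Errors).** The fields $\eta_i$ are iid, jointly measurable and centered, with $E\eta_i(s)^2\le L^2$. Whenever $s,s'$ lie in one cell of $\triangle_j$, $j\ge1$,
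$$
E\{\eta_i(s)-\eta_i(s')\}^2\le L^2\omega(2^{-j})^2 .
$$
The measurement errors are iid and centered, with variance at most $L^2$. Covariates, fields and measurement errors are mutually independent.

**Remark 1.** Intersecting $\Omega$ with dyadic cubes gives Assumption 1 whatever its shape. Uniform shape-regular refinement of a tetrahedral mesh gives regular partitions of a polyhedral domain. Assumption 2 holds on a ball of $W^{d+1,\infty}(\mathbb R^3)$, and on a ball of $W^{d+1,\infty}(\Omega)$ when the cells are tetrahedra. Hence no smoothness across narrow gaps in such a domain is needed. The choice $\omega\equiv1$ imposes no continuity on $\eta_i$.

Below, $c$ and $C$ are positive constants depending only on $\Omega,\mathbb B_0,d,q,L$ and $C_\triangle$. Put
$$
\omega_j=\omega(2^{-j}),\qquad u_j=2^j\omega_j^2,\qquad U_J=\sum_{j=0}^Ju_j\asymp1+\int_{2^{-J}}^1\frac{\omega(t)^2}{t^2}\,dt,
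$$
and define
$$
R_{n,m,N}=\frac1n+\min_{J\ge0}\Big\{4^{-\nu J}+\frac{U_J}{nm}\Big\}+(nmN)^{-2\nu/(2\nu+3)}. \tag{4}
$$

**Theorem 1.** Under Assumptions 1–4 and the isotropic design, for every $J\ge0$,
$$
\sum_{k\in\mathcal A}E\|\widehat f_k-f_k\|^2\le C\Big\{\frac1n+4^{-\nu J}+\frac{U_J}{nm}+\frac{\kappa_J8^J}{nmN}\Big\}.
$$

The next theorem bounds the risk of every design from below.

**Theorem 2.** Suppose Assumption 1 holds. For every modulus, all $n,m\ge1$ and $1\le N\le\infty$, every design and every estimator $\check f$,
$$
\sup E\|\check f-f_1\|^2\ge cR_{n,m,N},
$$
where the supremum is over models satisfying Assumptions 2–4 with $\mathcal A=\{1\}$.

**Corollary 1.** Suppose Assumption 1 holds, and either $N=\infty$ or the partitions are regular. The minimax risk under Assumptions 2–4, over all designs and estimators, is of order $R_{n,m,N}$. For finite $N$ the upper constant also depends on $\sup_J\kappa_J$. For $N=\infty$, the risk is $O(n^{-1})$ if and only if
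$$
m\gtrsim1+\int_{n^{-1/(2\nu)}}^1\omega(t)^2t^{-2}\,dt .
$$
In particular, one error-free section per subject suffices if and only if
$$
\int_0^1\omega(t)^2t^{-2}\,dt<\infty. \tag{5}
$$

**Remark 2.** Under (5), with $m=1$ and regular partitions, the rate is $n^{-1}+(nN)^{-2\nu/(2\nu+3)}$. This is the rate for $N$ points scattered through the volume, so confining them to a plane costs only a constant. When (5) fails, no bounded number of sections gives the root-$n$ rate. The lower bound uses only Gaussian fields and coefficients in a ball of $W^{d+1,\infty}(\mathbb R^3)$, all supported in $\mathbb B_0$. It does not exploit jumps between cells.

**Corollary 2.** Under Assumptions 1–4, the isotropic design and (5), fix the model and $m$. If $n4^{-\nu J}\to0$ and $\kappa_J8^J/N\to0$, then $\sqrt n(\widehat f_k-f_k)_{k\in\mathcal A}$ converges weakly in $L^2(\Omega)^{|\mathcal A|}$ to a centered Gaussian element.

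## 3. Sparse Learning and Structure Identification

We now take $\mathcal A$ to be unknown, $m=1$ and $p\ge2$, and write $\delta=(\log p/n)^{1/2}$. Identifying the structure requires only the norms of certain coefficient images. These can be estimated accurately even when (5) fails.

### 3.1. The Selection Procedure

Use the isotropic design, and let $J\ge0$ be the smallest integer with $2^{-\nu J}\le\delta$. From the section of subject $i$, form the back-projection
$$
W_i=\sum_{\psi\in\Psi_J}\mathcal Q(2\psi)\psi .
$$
Let $\widehat\Sigma$ be the sample second-moment matrix of the first $\lfloor n/2\rfloor$ covariate vectors. For $T\subset\{1,\dots,p\}$ with $|T|\le q$ and $k\notin T$, let $\widehat v_{T,k}$ equal $1$ at $k$, $-\widehat\Sigma_{TT}^{-1}\widehat\Sigma_{Tk}$ on $T$, and zero elsewhere. A generalized inverse is used if necessary.

From the remaining subjects form $B=\lceil(8q+16)\log p\rceil$ disjoint blocks of size $n_0=\lfloor n/(2B)\rfloor$. In each block compute
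$$
\frac1{n_0(n_0-1)}\sum_{i\ne i'}(\widehat v_{T,k}^\top X_i)(\widehat v_{T,k}^\top X_{i'})\langle W_i,W_{i'}\rangle . \tag{6}
$$
Let $\widehat D(T,k)$ be the median over blocks of the square root of the positive part of (6). Medians of U-statistics are studied by Joly and Lugosi (2016).

Accept $T$ if $\widehat D(T,k)\le\tau\delta$ for all $k\notin T$. Let $\widehat{\mathcal A}$ be a smallest accepted set, or the empty set if none is accepted. Repeat the procedure with the $\psi_0$ coordinate of each $W_i$ removed to obtain $\widehat{\mathcal A}_v$, and put $\widehat{\mathcal A}_c=\widehat{\mathcal A}\setminus\widehat{\mathcal A}_v$.

### 3.2. Theoretical Properties

**Assumption 5 (Signal strength $\rho$).** We have $\|f_k\|\ge\rho$ for $k\in\mathcal A$, and $\|\beta_k\|\ge\rho$ for $k\in\mathcal A_v$.

**Theorem 3.** There are constants $c_0,\tau,C_0>0$ with the following property. Suppose Assumptions 1–5 hold with $\omega\equiv1$ and $\rho=C_0\delta$. If $\delta\le c_0$ and $N\ge(n/\log p)^{3/(4\nu)}$, then
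$$
\Pr(\widehat{\mathcal A}_c=\mathcal A_c,\ \widehat{\mathcal A}_v=\mathcal A_v)\ge1-1/p .
$$
Conversely, let $16\le p\le e^n$. Even if every $Z_i$ is observed on all of $\Omega$, any procedure errs with probability at least $1/2$ for some model satisfying Assumptions 2–5 with $\rho=c\delta$.

**Remark 3.** The converse is the usual obstruction in sparse regression; see Wainwright (2009). The new point is that one section attains it. Regular partitions are not needed. The pixel requirement is weaker than the condition $N\gg n^{1/\nu}$ implied by Assumption 6 of LWW for their planar problem.

**Remark 4.** Two points share a random section with intensity proportional to $1/|s-s'|$. This kernel is square integrable in three dimensions, which controls the variance of (6). Its trace is infinite, which is why estimation calls for the contrasts (2).

## 4. Examples

### 4.1. Matérn Individual Variation

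The field used to prove Theorem 2 depends on $n$. The same transition occurs for a fixed field from the family used in the second simulation study of LWW.

**Corollary 3.** Let $m=1$ and $N=\infty$. Let $\eta_i$ be iid centered Gaussian Matérn fields, independent of the covariates, with fixed positive variance, range and smoothness $\gamma$. Under Assumptions 1–3, with $\mathcal A$ known, the minimax risk over all designs and estimators has order
$$
\begin{cases}
n^{-1},&\gamma>1/2,\\
n^{-1}\log n,&\gamma=1/2,\\
n^{-2\nu/(2\nu+1-2\gamma)},&0<\gamma<1/2,
\end{cases}
$$
as $n\to\infty$. The constants may depend on the Matérn parameters, and the lower bounds hold even if these are known.

The exponential covariance, $\gamma=1/2$, therefore misses the parametric risk by exactly one logarithm.

### 4.2. Sections That Do Not Cross

A natural alternative is to keep the sections horizontal and vary their heights. The next theorem rules this out, together with fans and all other nonrandom arrangements without crossings.

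**Theorem 4.** Suppose Assumption 1 holds, $m=1$ and $N=\infty$. Let the planes be nonrandom, and suppose any two either coincide or do not meet in $\mathbb B_0$. There is a Gaussian field with infinitely differentiable paths, satisfying Assumption 4 with $\omega(t)=t$, for which the following hold.

(i) Every estimator has maximal risk at least $cn^{-2\nu/(2\nu+1)}$ over Assumptions 2 and 3 with $\mathcal A=\{1\}$.

(ii) If $16\le p\le e^n$, every structure identification procedure errs with probability at least $1/2$ for some model satisfying Assumptions 2, 3 and 5 with $\rho=c(\sqrt{\log p}/n)^{2\nu/(4\nu+1)}$.

The signal in (ii) is of larger order than $\delta$ whenever $\log p=o(n^{1/(2\nu+1)})$.

## 5. Discussion

The root-$n$ estimation and structure identification studied by LWW extend from a plane to a volume without observing any subject in three dimensions. With a fixed number of smooth active effects and enough pixels, the obstruction to estimation is exactly the failure of (5). Structure identification faces no such obstruction.

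Several restrictions remain. The positions of the sections in the template must be known. Our upper bounds randomize the location within each pixel, and we have not treated exact lattices. With finitely many pixels and irregular partitions, the factor $\kappa_J$ may not be sharp. The choice of $J$ and $\tau$ uses the parameters of the model class, and the selection procedure computes $O(p^{q+1})$ statistics. Theorem 4 does not cover randomized noncrossing designs. Finally, we have not studied finite-sample performance.

## Supplementary Materials

### S.1. Random Planes

For nonnegative Borel functions supported in the unit ball in each variable,
$$
E\int_Sg=\frac12\int g,\qquad
E\int_S\!\int_SF(s,s')\,ds\,ds'=\frac14\iint\frac{F(s,s')}{|s-s'|}\,ds\,ds'. \tag{S.1}
$$
The first identity is Fubini's theorem. For the second, averaging over $t$ gives $\frac12\int ds\int_{\theta^\perp}F(s,s+v)\,dv$. By polar coordinates, averaging area measure on $\theta^\perp$ over $\theta$ gives the density $2\pi|v|/(4\pi|v|^2)=1/(2|v|)$ on $\mathbb R^3$. Both identities extend to signed functions when the right sides converge absolutely.

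We also use the boundedness of the Radon transform from $L^{4/3}(\mathbb R^3)$ to $L^4(dt\,d\theta)$ (Oberlin and Stein 1982; see Christ 2011, inequality (1.4)):
$$
E\Big(\int_S|g|\Big)^4\le C\|g\|_{L^{4/3}}^4 . \tag{S.2}
$$

Finally, the locations in different pixels are independent and each pixel has area $\pi/N$. Hence
$$
E\{\mathcal Q(w)\mid S,X_i,Z_i\}=\int_SwZ_i,\qquad
\operatorname{var}\{\mathcal Q(w)\mid S,X_i,Z_i\}\le\frac\pi N\int_Sw^2(Z_i^2+L^2). \tag{S.3}
$$

### S.2. Proof of Theorem 1

Drop the subject index. Assumptions 2–4 and $\omega_j\ge2^{-j}$ give
$$
E\{Z(s)^2\mid X\}\le C,\qquad E[\{Z(s)-Z(s')\}^2\mid X]\le C\omega_j^2, \tag{S.4}
$$
where the second bound holds for $s,s'$ in one cell of $\triangle_j$, $j\ge0$.

**Lemma S.1.** If $\psi$ is attached to $Q\in\triangle_j$, then
$$
E\Big(\int_Sw_\psi Z\,\Big|\,X,Z\Big)=\langle\psi,Z\rangle,\qquad
E\Big\{\Big(\int_Sw_\psi Z\Big)^2\Big|\,X\Big\}\le C8^{-j}u_j,\qquad
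E\int_Sw_\psi^2\le C\kappa_j .
$$
The same statements hold for $\psi_0$ with $j=0$.

*Proof.* For $\psi_0$, use (S.1), (S.4) and the Cauchy–Schwarz inequality. Otherwise, interchanging $s$ and $s'$ in one term gives
$$
\int_Sw_\psi Z=\frac4{|Q|}\int_{S\cap Q}\int_{S\cap Q}\psi(s)\{Z(s)-Z(s')\}|s-s'|\,ds\,ds'. \tag{S.5}
$$
By (S.1), its mean over $S$ is $|Q|^{-1}\iint_{Q^2}\psi(s)\{Z(s)-Z(s')\}$. This equals $\langle\psi,Z\rangle$ because $\int\psi=0$.

Next apply Minkowski's inequality to (S.5), conditionally on $(S,X)$, and use (S.4). The conditional second moment is at most
$$
C4^{-j}\omega_j^2|Q|^{-2}\Big(\int_S|\psi|\Big)^2\Big(\int_S1_Q\Big)^2 .
$$
Hölder's inequality gives $\|\psi\|_{L^{4/3}}\le|Q|^{1/4}$. By Cauchy–Schwarz and (S.2), the product of the two squared integrals therefore has mean at most $C|Q|^{1/2}|Q|^{3/2}$. The volume cancels, leaving $C4^{-j}\omega_j^2=C8^{-j}u_j$.

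Finally, $4|Q|^{-1}\int_{S\cap Q}|s-s'|\,ds'\le C8^{-j}/|Q|\le C\kappa_j$ for $s\in S\cap Q$. Applying Cauchy–Schwarz in (2), and then (S.1), gives
$$
E\int_Sw_\psi^2\le\frac{C\kappa_j}{|Q|}\iint_{Q^2}\{\psi(s)-\psi(s')\}^2=2C\kappa_j.\qquad\square
$$

At most $\dim V_{j+1}\le C8^j$ basis functions are attached to cells at level $j$. The $m$ sections are independent given $(X_i,Z_i)$. Lemma S.1 and (S.3) therefore give $E(\widetilde Y_i\mid X_i,Z_i)=P_JZ_i$ and
$$
E(\|\widetilde Y_i-P_JZ_i\|^2\mid X_i)\le\frac Cm\Big(U_J+\frac{\kappa_J8^J}N\Big).
$$
Given the covariates, the errors $e_i=\widetilde Y_i-\sum_kX_{ik}P_Jf_k$ are independent and centered. Their mean squared norms are at most
$$
\mathcal V=C\{1+U_J/m+\kappa_J8^J/(mN)\}.
$$
On the event $\lambda_{\min}(\widehat\Sigma_{\mathcal A})\ge1/(2L)$,
$$
\sum_{k\in\mathcal A}E(\|\widehat f_k-P_Jf_k\|^2\mid X_1,\dots,X_n)\le\frac{\mathcal V}n\operatorname{tr}(\widehat\Sigma_{\mathcal A}^{-1})\le\frac{C\mathcal V}n .
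$$
The complementary event has probability at most $C/n$ by Chebyshev's inequality, and the loss on it is bounded. Since $\|f_k-P_Jf_k\|^2\le C4^{-\nu J}$, the theorem follows. $\square$

### S.3. Proof of Theorem 2

We use an averaged form of Assouad's lemma. Its application to sequential sampling follows Arias-Castro, Candès, and Davenport (2013).

**Lemma S.2.** Let $f_\epsilon=\sum_\lambda\epsilon_\lambda b_\lambda\phi_\lambda$, with finitely many orthogonal functions $\phi_\lambda$ and signs $\epsilon_\lambda$. Let $K_\lambda$ be the Kullback–Leibler divergence between the data laws before and after flipping $\epsilon_\lambda$, averaged over $\epsilon$. Suppose the indices are divided into groups, and that within each group $b_\lambda\|\phi_\lambda\|$ is constant and the mean of $K_\lambda$ is at most $1/2$. Then every estimator satisfies
$$
\max_\epsilon E_\epsilon\|\check f-f_\epsilon\|^2\ge\frac14\sum_\lambda b_\lambda^2\|\phi_\lambda\|^2 .
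$$

*Proof.* A wrong sign in coordinate $\lambda$ costs at least $b_\lambda^2\|\phi_\lambda\|^2$. Under uniform signs, the inequalities of Pinsker and Jensen bound its probability below by $\{1-(K_\lambda/2)^{1/2}\}/2$. By Jensen's inequality again, the mean of this bound in each group is at least $1/4$. $\square$

A field with amplitude $\omega_j$ at every level need not have modulus $\omega$. The next lemma selects levels for which it does, while retaining a fixed share of $U_J$.

**Lemma S.3.** For every $J\ge0$ there is a set $\mathcal J\subset\{0,\dots,J\}$ such that
$$
\sum_{j\in\mathcal J}u_j\ge U_J/6,\qquad \sum_{j\in\mathcal J}2^{-|j-l|}u_j\le7u_l\quad\text{for all }l\ge0 .
$$

*Proof.* The definition of a modulus gives $1/2\le u_{j+1}/u_j\le2$. Let $\mathcal J$ consist of those $j\le J$ such that $u_r\le2^{|r-j|/2}u_j$ for all $r\le J$.

Given $l\le J$, let $j\le J$ maximize $2^{-|j-l|/2}u_j$. The triangle inequality shows that $j\in\mathcal J$, and $u_l\le2^{-|j-l|/2}u_j$. Summing over $l$ proves the first claim, because $\sum_{r\in\mathbb Z}2^{-|r|/2}<6$.

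For the second claim, let $j_1$ be the smallest element of $\mathcal J$ with $j_1\ge l$, if there is one. Then
$$
\sum_{j\in\mathcal J,\,j\ge l}2^{-(j-l)}u_j\le2^{-(j_1-l)}u_{j_1}\sum_{r\ge0}2^{-r/2}\le3.5\,u_l .
$$
The levels $j\le l$ are handled in the same way, using the largest such element. $\square$

Let $\phi$ be the tensor product of three copies of a compactly supported orthonormal wavelet of class $C^\nu$ (Daubechies 1988). Fix a sufficiently large $j_0$. For $j\ge0$, let $\{\phi_\lambda:\lambda\in\Lambda_j\}$ be those functions $\phi(2^{j+j_0}s-l)$, $l\in\mathbb Z^3$, that are supported in $\mathbb B_0$. They have the following properties.

- They are orthogonal within and across levels, and have integral zero.
- $|\Lambda_j|\asymp8^j$ and $\|\phi_\lambda\|^2\asymp8^{-j}$.
- A point lies in at most $C$ supports at level $j$, and a plane meets at most $C4^j$ of them.

By Taylor's theorem, $f_\epsilon=\sum_jb_j\sum_{\lambda\in\Lambda_j}\epsilon_\lambda\phi_\lambda$ satisfies Assumption 2 if $\sum_j2^{\nu j}b_j$ is below a small constant. Take the covariates to be independent uniform signs, and write $M=nm$. We treat the three terms of (4) in turn.

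*Step 1: the section term.* Let $J$ be the largest integer with $U_J/M\le4^{-\nu J}$. It exists because $U_0=1$. Since $U_{J+1}\le3U_J$, the minimum in (4) is at most $2U_{J+1}/M\le6U_J/M$.

With $\mathcal J$ from Lemma S.3 and independent standard normal variables $\zeta_{i\lambda}$, put
$$
\eta_i=c_1\sum_{j\in\mathcal J}\omega_j\sum_{\lambda\in\Lambda_j}\zeta_{i\lambda}\phi_\lambda . \tag{S.6}
$$
If $|s-s'|\le C_\triangle2^{-l}$, then
$$
E\{\eta_i(s)-\eta_i(s')\}^2\le Cc_1^2\sum_{j\in\mathcal J}\omega_j^2\min(1,4^{j-l})
=Cc_1^22^{-l}\sum_{j\in\mathcal J}2^{-|j-l|}u_j\le7Cc_1^2\omega_l^2 .
$$
Likewise, $E\eta_i(s)^2\le Cc_1^2\sum_{j\in\mathcal J}2^{-j}u_j\le7Cc_1^2$. Thus Assumption 4 holds for small $c_1$.

Set $b_j=c_2(u_j/M)^{1/2}$ for $j\in\mathcal J$, and omit all other levels. Since $b_j\le c_22^{-\nu J}$, Assumption 2 holds for small $c_2$. Now $Z_i=\sum_\lambda\xi_{i\lambda}\phi_\lambda$. Given the covariates, the $\xi_{i\lambda}$ are independent, with law $N(X_{i1}\epsilon_\lambda b_j,c_1^2\omega_j^2)$ for $\lambda\in\Lambda_j$.

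Enlarge the data by revealing the design's randomization and all measurement errors. Also reveal $\xi_{i\lambda}$ whenever a plane chosen for subject $i$ meets the support of $\phi_\lambda$. The original observations are functions of the enlarged data. Given the past, each newly revealed variable still has the normal law above. By the chain rule, $K_\lambda$ equals $2b_j^2/(c_1^2\omega_j^2)$ times the average expected number of subjects for whom $\xi_{i\lambda}$ is revealed. There are $M$ planes, so for every design
$$
\sum_{\lambda\in\Lambda_j}K_\lambda\le\frac{CM4^jb_j^2}{c_1^2\omega_j^2}=C(c_2/c_1)^28^j .
$$
For small $c_2$, Lemma S.2 applies with groups $\Lambda_j$. The maximal risk is at least $c\sum_{j\in\mathcal J}b_j^2\ge cU_J/M$.

*Step 2: the subject term.* Use only level zero in (S.6) and in $f_\epsilon$, with $b_0=c_2n^{-1/2}$. Even if every $Z_i$ is revealed, $K_\lambda\le2nb_0^2/c_1^2\le1/2$ for small $c_2$. Lemma S.2 gives the bound $c/n$.

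*Step 3: the pixel term.* For $N<\infty$, take $\eta_i=0$ and standard normal measurement errors. Use only the smallest level $j$ with $2^{(2\nu+3)j}\ge MN$, and let $b_j=c_22^{-\nu j}$. An observation at $s$ contributes $2b_j^2\phi_\lambda(s)^2$ to the chain rule. Hence
$$
\sum_{\lambda\in\Lambda_j}K_\lambda\le CMNb_j^2\le Cc_2^28^j .
$$
Lemma S.2 gives the bound $c(MN)^{-2\nu/(2\nu+3)}$.

The largest of the three bounds is at least $cR_{n,m,N}$. $\square$

### S.4. Proofs of the Corollaries

*Proof of Corollary 1.* Let $J_1$ attain the minimum in (4). Let $2^{J_2}\asymp(nmN)^{1/(2\nu+3)}$, with $J_2=\infty$ if $N=\infty$. Theorem 1 with $J=\min(J_1,J_2)$ matches Theorem 2.

For $N=\infty$, put $J_n=\lceil(\log_2n)/(2\nu)\rceil$. If $U_{J_n}\lesssim m$, then (4) is $O(1/n)$. Conversely, if (4) is $O(1/n)$, then $J_1\ge J_n-O(1)$ and $U_{J_1}\lesssim m$. Since $U_J\le U_{J+1}\le3U_J$, it follows that $U_{J_n}\lesssim m$. $\square$

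*Proof of Corollary 2.* Let $\widetilde Z_i$ be the lifted image formed from the same planes with $N=J=\infty$. By Lemma S.1 and (5), its series converges in mean square. The errors $e_i^*=\widetilde Z_i-\sum_kX_{ik}f_k$ are centered given $X_i$ and square integrable. Moreover,
$$
e_i-e_i^*=(\widetilde Y_i-P_J\widetilde Z_i)-(I-P_J)e_i^*
$$
is centered given $X_i$. Its mean squared norm is at most $C\kappa_J8^J/N+E\|(I-P_J)e_i^*\|^2$, which tends to zero. The bias is $o(n^{-1/2})$. The claim follows from Slutsky's lemma and the Hilbert space central limit theorem for the iid elements $X_{i\mathcal A}e_i^*$. $\square$

*Proof of Corollary 3.* After enlarging $L$, Assumption 4 holds with $\omega(t)=t^{\min(\gamma,3/4)}$. Theorem 1 then gives the upper bounds.

For the lower bounds, recall that the Matérn reproducing kernel Hilbert space $\mathbb H$ is $H^{\gamma+3/2}(\mathbb R^3)$ with an equivalent norm. Choose the wavelet to have more than $\max(\nu,\gamma+2)$ continuous derivatives. The wavelet characterization of Sobolev norms (Meyer 1992) gives, for finite sums,
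$$
\Big\|\sum_j2^{-\gamma j}\sum_{\lambda\in\Lambda_j}z_\lambda\phi_\lambda\Big\|_{\mathbb H}^2\le C\sum_\lambda z_\lambda^2 .
$$
Put $g_\lambda=c_12^{-\gamma j}\phi_\lambda$ with $Cc_1^2\le1$. For every finitely supported signed measure $\mu$ and every finite set of indices,
$$
\sum_\lambda\Big(\int g_\lambda\,d\mu\Big)^2\le\sup_{\|g\|_{\mathbb H}\le1}\Big(\int g\,d\mu\Big)^2=\operatorname{var}\Big(\int\eta_i\,d\mu\Big).
$$
The Matérn field is therefore distributed as $\sum_\lambda\zeta_{i\lambda}g_\lambda$ plus an independent Gaussian field, which we reveal. Step 1 of Section S.3 now applies when $\gamma\le1/2$, and Step 2 applies for all $\gamma$. Finally, $U_J\asymp2^{(1-2\gamma)J}$ for $\gamma<1/2$ and $U_J=J+1$ for $\gamma=1/2$, which gives the stated rates. $\square$

### S.5. Proof of Theorem 3

For $g\in V_J$ we have $\langle W_i,g\rangle=\mathcal Q(2g)$. Equations (S.1), (S.3) and (S.4) give $E(W_i\mid X_i)=\sum_lX_{il}P_Jf_l$ and
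$$
E\langle W_i,g\rangle^2\le\iint g(s)g(s')\frac{E\{Z_i(s)Z_i(s')\}}{|s-s'|}\,ds\,ds'+\frac CN\|g\|^2 .
$$
The integral operator has bounded Hilbert–Schmidt norm, because $\iint_{\Omega^2}|s-s'|^{-2}<\infty$. Also $\dim V_J\le C\delta^{-3/\nu}\le CN^2$, so $N^{-1}$ times the identity on $V_J$ has bounded Hilbert–Schmidt norm. This norm is monotone on positive semidefinite operators.

Consequently, for any fixed $v$ with $\|v\|_1\le C$, the covariance $\Gamma$ of $(v^\top X_i)W_i$ satisfies $\|\Gamma\|_{\rm HS}\le C$. Its mean is $\mu_v=P_J\sum_l(\Sigma v)_lf_l$. The statistic $H$ obtained by using $v$ in (6) has mean $\|\mu_v\|^2$ and variance
$$
\frac{4\langle\mu_v,\Gamma\mu_v\rangle}{n_0}+\frac{2\|\Gamma\|_{\rm HS}^2}{n_0(n_0-1)}\le C(\delta^2\|\mu_v\|^2+\delta^4).
$$
Here $n_0\ge2$ and $n_0\asymp\delta^{-2}$ if $c_0$ is small.

By Chebyshev's inequality, $|H-\|\mu_v\|^2|\le C(\delta\|\mu_v\|+\delta^2)$ with probability at least $7/8$. Considering $\|\mu_v\|\ge\delta$ and $\|\mu_v\|<\delta$ separately, this implies $|H_+^{1/2}-\|\mu_v\||\le C\delta$. By Hoeffding's inequality, the median over blocks satisfies the same bound except with probability $e^{-B/4}\le p^{-2q-4}$.

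Hoeffding's inequality also gives $\max_{k,l}|\widehat\Sigma_{kl}-\Sigma_{kl}|\le C\delta$ with probability at least $1-1/(2p)$. Let $v_{T,k}$ be the population version of $\widehat v_{T,k}$. On this event, for small $c_0$, we have $\|\widehat v_{T,k}\|_1\le C$ and $\|\widehat v_{T,k}-v_{T,k}\|_1\le C\delta$ for all $(T,k)$.

Condition on the first half of the sample. The two runs of the procedure use at most $p^{2q+2}$ medians, and $\|f_l-P_Jf_l\|\le C\delta$. A union bound shows that, with overall probability at least $1-1/p$,
$$
|\widehat D(T,k)-D(T,k)|\le C_1\delta\quad\text{for all }(T,k),\qquad D(T,k)=\Big\|\sum_l(\Sigma v_{T,k})_lf_l\Big\|,
$$
together with the same bound for the second run, with $\beta_l$ in place of $f_l$.

The number $(\Sigma v_{T,k})_l=\Sigma_{lk}-\Sigma_{lT}\Sigma_{TT}^{-1}\Sigma_{Tk}$ vanishes for $l\in T$. Hence $D(T,k)=0$ if $T\supset\mathcal A$. Otherwise, these numbers for $k,l\in\mathcal A\setminus T$ form a Schur complement whose smallest eigenvalue is at least $1/L$. Therefore
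$$
\sum_{k\in\mathcal A\setminus T}D(T,k)^2\ge L^{-2}\sum_{l\in\mathcal A\setminus T}\|f_l\|^2,
$$
and some $D(T,k)$ is at least $\rho/L$. With $\tau=C_1$ and $C_0=3LC_1$, a candidate is accepted exactly when it contains $\mathcal A$. The same argument for the $\beta_l$ gives $\widehat{\mathcal A}_v=\mathcal A_v$.

For the converse we use Fano's inequality in the following form (see Tsybakov 2009). If $p\ge16$ and
$$
\mathrm{KL}(\mathbb P_k,\mathbb P_0)\le\tfrac14\log p,\qquad k=1,\dots,p, \tag{S.7}
$$
then every estimator of $k$ has maximal error probability at least $1-(\frac14\log p+\log2)/\log p\ge1/2$.

Take independent sign covariates and one $\lambda\in\Lambda_0$, and let $\eta_i=c_1\zeta_i\phi_\lambda$. Under $\mathbb P_k$, the only nonzero coefficient is $f_k=c_2\delta\phi_\lambda$. Under $\mathbb P_0$, all coefficients vanish. The divergence is $c_2^2\log p/(2c_1^2)$, so (S.7) holds for small $c_2$. $\square$

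### S.6. Proof of Theorem 4

*Step 1: geometry.* Rescale so that $\mathbb B_0$ has radius 22, which changes only constants. Suppose first that no design plane meets the concentric unit ball. A smooth coefficient with integral zero supported there is invisible, so neither its sign nor its covariate can be learned, and both claims follow.

Otherwise, choose coordinates $s=(x,z)\in\mathbb R^2\times\mathbb R$ in which one design plane is $\{z=0\}$ and $\mathbb B_0$ contains the closed ball of radius 20 about the origin. Consider any other design plane meeting the cylinder $\mathcal C=\{|x|\le1,|z|\le2\}$. It misses the disc $\{|x|\le20,z=0\}$, so it is the graph of an affine function with slope at most $2/19$. Over $|x|\le10$ this graph stays in $\mathbb B_0$.

For two distinct design planes meeting $\mathcal C$, the difference of the affine functions therefore has no zero in $|x|\le10$. Their gradients differ by at most one tenth of the distance between their intercepts. These planes can thus be written as graphs of
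$$
g_t(x)=t+a(t)^\top x,
$$
where $a(0)=0$ and $a$ is $1/10$-Lipschitz on the finite set of intercepts. Extend $a$ to $\mathbb R$ by linear interpolation and constant continuation. For $|x|\le1$,
$$
0.9|t-t'|\le|g_t(x)-g_{t'}(x)|\le1.1|t-t'| . \tag{S.8}
$$

*Step 2: thin alternatives.* Fix nonzero functions $\chi\in C_c^\infty(\{|x|<1\})$ and $h\in C_c^\infty(-1,1)$ with $\int h=0$. For an integer $K\ge1$ and $r=1,\dots,2K$, let $t_r=r/(2K)$ and
$$
\varphi_r(x,z)=\chi(x)\,h\big(10K\{z-g_{t_r}(x)\}\big).
$$
By (S.8), these functions have disjoint supports in $\mathcal C$. They have integral zero and a common squared norm of order $1/K$. Their derivatives up to order $\nu$ are $O(K^\nu)$.

The graph of $g_t$ meets the support of $\varphi_r$ only if $|t-t_r|\le1/(9K)$, so each design plane meets at most one support. Retain $K$ functions whose supports are each met by the planes of at most $n/K$ subjects. Summing over these, put $f_\epsilon=b\sum_r\epsilon_r\varphi_r$ with $b=c_2K^{-\nu}$. Assumption 2 holds for small $c_2$, and $\|f_\epsilon\|\asymp b$.

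*Step 3: a smooth field that hides them.* If a design plane meets the support of $\varphi_r$, then the restriction of $\varphi_r$ to it, as a function of $x$, belongs to
$$
\mathcal G=\{\chi(x)h(y_0+y^\top x):|y_0|\le2,\ |y|\le1\}.
$$
This family does not depend on $K$, and its derivatives of each order are uniformly bounded.

Take a square of fixed size whose interior contains the projection of $\Omega$ onto the $x$-plane. Let $\{e_l\}$ be its real orthonormal trigonometric basis, and put $\sigma_l=\sup_{g\in\mathcal G}|\int ge_l|$. Integration by parts shows that $\sigma_l$ decays faster than every power of the frequency. Hence
$$
\eta_i(x,z)=c_1\sum_l\sigma_l^{1/2}\zeta_{il}e_l(x)
$$
has infinitely differentiable paths, and it satisfies Assumption 4 with $\omega(t)=t$ for small $c_1$. Every $g\in\mathcal G$ has squared Cameron–Martin norm
$$
\sum_{l:\sigma_l>0}\frac{(\int ge_l)^2}{c_1^2\sigma_l}\le c_1^{-2}\sum_l\sigma_l\le C .
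$$

*Step 4: the information bounds.* Take independent sign covariates, one of which has coefficient $f_\epsilon$. For each subject whose plane meets a retained support, reveal the response as a function of $x$ on the whole square. The laws of the other responses do not depend on $f_\epsilon$. Given the covariates, the likelihood ratio against the zero coefficient is
$$
\exp\sum_r(\epsilon_r\vartheta_rG_r-\vartheta_r^2/2),\qquad \vartheta_r^2\le Cb^2n/K .
$$
Under the zero coefficient the $G_r$ are independent standard normal variables, because they involve disjoint sets of subjects.

Flipping one sign has divergence $2\vartheta_r^2$. With $K=\lceil n^{1/(2\nu+1)}\rceil$ and small $c_2$, Lemma S.2 gives (i).

For (ii), let $\mathbb P_k$ assign $f_\epsilon$ to covariate $k$, with uniformly random signs, as in Ingster and Suslina (2003). Then
$$
\mathrm{KL}(\mathbb P_k,\mathbb P_0)\le\log E_0\Big(\frac{d\mathbb P_k}{d\mathbb P_0}\Big)^2=\sum_r\log\cosh(\vartheta_r^2)\le\frac12\sum_r\vartheta_r^4\le Cc_2^4n^2K^{-4\nu-1}.
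$$
With $K=\lceil(n^2/\log p)^{1/(4\nu+1)}\rceil$ and small $c_2$, (S.7) holds. Since $b\asymp(\sqrt{\log p}/n)^{2\nu/(4\nu+1)}$, claim (ii) follows. $\square$
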